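# With Online Softmax, Pause Tokens Are as Expressive as Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Pause tokens are believed to widen a Transformer's computation without deepening it. Existing characterisations keep constant-depth models with pause tokens inside $\mathsf{TC}^0$, whereas chain of thought reaches $\mathsf P$. We show that this gap closes when attention is evaluated by online softmax, the streaming recurrence behind FlashAttention. We study Transformers whose weights and activations are floating-point numbers of logarithmic precision, and whose attention outputs are accumulated in a correctly rounded register of polynomial width. With polynomially many pause tokens, they recognise exactly $\mathsf P$. Two layers, one head and constant width suffice. Without pause tokens, they have uniform circuits of fixed polynomial size, however wide the accumulator. This gives an unconditional separation, and a strict hierarchy in the number of pause tokens, for uniform log-precision Transformers in this arithmetic, with or without causal masking.

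## 1 Introduction

Appending blank tokens to a prompt can improve a Transformer's answers [9, 20]. London and Kanade [15] explained this through circuit complexity. With polynomially many pause tokens, constant-depth Transformers express exactly $\mathsf{AC}^0$ at constant precision and exactly $\mathsf{TC}^0$ at logarithmic precision. Later work found that polynomial width and polynomial precision add nothing further [22]. Since chain of thought (CoT) reaches $\mathsf P$ [17], the accepted conclusion is that serial reasoning needs generated tokens or more layers.

London and Kanade raise two questions that we take up here. How does expressivity depend on the model of arithmetic? And do pause tokens provably help at logarithmic precision, where a separation appears to need new lower bounds for threshold circuits?

We answer both for an arithmetic modelled on attention kernels. Such a kernel scans the keys once. It keeps a running weighted average in a register that is wider than the stored activations, and rescales that register as the normaliser grows. Our contributions are:

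1. **Pause tokens can replace chain of thought.** With an accumulator of polynomial width, log-precision Transformers with polynomially many pause tokens recognise exactly $\mathsf P$, using two layers (Theorem 4.1).

2. **Pause tokens strictly increase expressivity at logarithmic precision.** In this arithmetic, uniform Transformers without pause tokens are strictly weaker than those with them. Moreover, $n^\beta$ pause tokens are strictly better than $n^\alpha$ whenever $1\le\alpha<\beta$ (Theorem 4.3). The proof needs neither a conjecture nor a causal mask.

3. **The serial power comes from rounding.** With an exact accumulator, or one of logarithmic width, the class lies in $\mathsf L$ (Proposition 4.5). At polynomial precision, the kernel that postpones normalisation also gives $\mathsf P$ (Theorem 4.4).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results and sketches their proofs. Sections 5 and 6 discuss consequences and limitations. Complete proofs are in the appendices.

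## 2 Related Work

**Transformers with pause tokens.** Goyal et al. [9] and Pfau et al. [20] demonstrated empirical gains. Exact characterisations by $\mathsf{TC}^0$ are due to London and Kanade [15], Merrill and Sabharwal [18], and Svete et al. [22]. The separations in [15] concern constant precision. The unconditional lower bounds of Chen, Peng and Wu [3] allow higher precision but rely on causal masking. Le, Pavan and Vinodchandran [13] prove a hierarchy for CoT, using a padding argument of the standard kind that we also use.

**Arithmetic in formal models.** The $\mathsf{TC}^0$ upper bounds of Merrill and Sabharwal [16] and Chiang [4] round each sum only once. In [16] this is done through an intermediate integer of polynomially many bits. Li et al. [14] round after every addition, and prove a $\mathsf{TC}^0$ bound for log-precision fixed-point numbers. None of these bounds covers a floating-point register that is rescaled and rounded after every key.

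**Computing with rounding.** Rounding is known to supply nonlinearity to linear networks [8], and to make floating-point attention sensitive to token order [19]. The closest hardness result we know is the $\mathsf P$-completeness of iterated remainders, due to Karloff and Ruzzo [11]. Their operations are not monotone and use moduli of polynomial length. Ours are monotone, have descriptions of logarithmic length, and expose only the leading bits of the result. We borrow the classical device of rounding by adding and subtracting a large constant (cf. [7]). Our method of reading the answer is inspired by Bennett's uncomputation [2].

## 3 Preliminaries

### 3.1 Boolean Circuits and Uniformity

Circuits use NAND gates of fan-in two, and their size includes the inputs. A language is in $\mathsf P$-uniform $\mathsf{SIZE}(n^k)$ if it has circuits of size $O(n^k)$ that can be printed in polynomial time from $1^n$. Logarithms are in base two. We use three published results.

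**Fact 1** ([12]; [1, Chapter 6])**.** A Turing machine running in polynomial time $t(n)\ge n$ has logspace-uniform circuits of size $O(t(n)^2)$. Circuit evaluation is $\mathsf P$-complete under logspace reductions.

**Fact 2** ([10])**.** Iterated addition, iterated multiplication and division of binary integers are computable in logarithmic space.

**Fact 3** (Santhanam and Williams [21])**.** For every $k$, $\mathsf P\not\subseteq\mathsf P\text{-uniform }\mathsf{SIZE}(n^k)$.

### 3.2 Limited Precision Arithmetic

We use a *storage format* and an *accumulator format*:
$$\mathbb S_p=\{u2^e: u,e\in\mathbb Z,\ |u|<2^p,\ |e|\le 2^p\},\qquad \mathbb F_a=\{u2^e:u,e\in\mathbb Z,\ |u|<2^a\}.$$
A stored number occupies $O(p)$ bits. We write $[x]$ and $\langle x\rangle$ for the nearest element of $\mathbb S_p$ and $\mathbb F_a$ respectively, with ties broken towards zero. Three properties will be used:

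- $|\langle x\rangle-x|\le2^{-a}|x|$;
- $2\,\mathbb F_a=\mathbb F_a$;
- the elements of $\mathbb F_a$ in $[2^{a-1},2^a]$ are exactly the integers in that interval.

Softmax is taken in base two, which amounts to rescaling the scores. Exponentials of non-positive stored numbers are computed by a fixed routine $E$ with values in $\mathbb S_p\cap[0,1]$. We assume that $E$ runs in space $O(p)$ and time $\mathrm{poly}(p)$, that $E(k)=[2^k]$ for integers $k$, and that its relative error on $[-p,0]$ is at most $2^{2-p}$.

### 3.3 Transformer Definition

**Definition 3.1** (Online attention)**.** Suppose a query has scores $\sigma_1,\dots,\sigma_N\in\mathbb S_p$ against its visible keys. Let $v_1,\dots,v_N\in\mathbb S_p$ be one coordinate of their values. Start from $(m,Z,O)=(\sigma_1,1,\langle v_1\rangle)$. For $j=2,\dots,N$, replace this triple by $(m',Z',O')$, where
$$m'=\max(m,\sigma_j),\qquad z=\big[E([m-m'])\,Z\big],\qquad w=E([\sigma_j-m']),$$
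$$Z'=[z+w],\qquad O'=\Big\langle\frac{zO+wv_j}{Z'}\Big\rangle. \tag{1}$$
The output is $[O]$.

This is the recurrence of FlashAttention [5, Algorithm 1], with one key per tile and a correctly rounded update of $O$. Without rounding it computes softmax attention exactly. Only $O$ uses the accumulator format.

**Definition 3.2** (Transformer)**.** The input $x\in\{0,1\}^n$ is followed by $b$ pause tokens, represented by $x_j=0$ for $j>n$. Position $j$ starts with the vector $(x_j,\phi(j,n))$, where $\phi$ is the positional encoding. Each layer has a constant number of online attention heads, with linear query, key and value maps, followed by a constant-depth ReLU network. Both sublayers have residual connections. All weights and activations lie in $\mathbb S_p$. Outside (1), every operation is rounded to $\mathbb S_p$ and sums run from left to right. The model accepts if a designated coordinate at the last position is positive.

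All our results hold both with and without causal masking.

### 3.4 Logspace Uniform Transformers

Following [15], a family is *uniform* if a logspace machine, given $1^n$, prints its weights and positional encodings. We also require it to print $p$, $a$ and $b$.

Let $\mathsf{OTF}[L,L,b(n)]$ be the class of languages recognised by uniform families with constant depth, $p=O(\log n)$, embedding and feedforward width $O(\log n)$, $a\le\mathrm{poly}(n)$, and $O(b(n))$ pause tokens. Let $\mathsf{OTF}[L,L,P]$ be the union over all polynomials $b$. The class $\mathsf{OTF}[L,L,0]$ has the same freedom to choose $p$ and $a$ as the classes with pause tokens.

## 4 Expressiveness of online Transformers with pause tokens

### 4.1 Logarithmic precision Transformers and $\mathsf P$

**Theorem 4.1.** $\mathsf{OTF}[L,L,P]=\mathsf P$, *and the non-uniform class equals* $\mathsf{P/poly}$. *A circuit of size $s$ is simulated with two layers, one head per layer, width $12$, $p=O(\log s)$, $a=O(s^2\log s)$ and $O(s^3\log^2 s)$ pause tokens.*

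We outline the proof, which occupies Appendices A and B.

**Attention rounds to multiples of small primes.** When the normaliser equals $r$, rounding the running average moves the running sum to the nearest point of $r\,\mathbb F_a$. Adding a large value, and subtracting it at the next key, makes this grid as coarse as we like. A head can therefore round an integer down to a multiple of a power of two, or to a multiple of a small prime.

**Residues serve as memory.** Two such roundings implement the instruction
$$X\leftarrow 2X\pm\mathbb I[\ell\nmid X]$$
for a small odd prime $\ell$. We give each gate its own prime, and let the residue of $X$ modulo that prime collect the gate's inputs. One instruction then evaluates the gate. Its result must be delivered to its successors without corrupting the other gates. We keep the result readable modulo $3$ while we append, digit by digit, an integer with all the required residues.

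**A mirrored program exposes the answer.** The answer now sits in the lowest digits of the register, and would be lost on rounding to storage. We run the program again in reverse order, exchanging floors with ceilings. This does not invert the program, but it does compute its order-theoretic adjoint. That is enough to move the answer into the sign.

The same construction classifies the evaluation of a single head.

**Corollary 4.2.** *Given $1^p$, $a$, and lists of scores and values, deciding whether the output of Definition 3.1 is positive is $\mathsf P$-complete under logspace reductions.*

### 4.2 Separations

**Theorem 4.3.** *Both uniformly and non-uniformly,*
$$\mathsf{OTF}[L,L,0]\subsetneq\mathsf{OTF}[L,L,P].$$
*Moreover, $\mathsf{OTF}[L,L,n^\alpha]\subsetneq\mathsf{OTF}[L,L,n^\beta]$ for all real $1\le\alpha<\beta$.*

Direct simulation does not prove this, because a model without pause tokens may have an accumulator of $n^c$ bits for any $c$. We show that after $N$ keys the accumulator always has a short symbolic description. A head can then be evaluated in time polynomial in $N$, $p$ and $\log a$. Models without pause tokens therefore have $\mathsf P$-uniform circuits of one fixed polynomial size, and Fact 3 separates them from $\mathsf P$. A padding argument gives the hierarchy. See Appendix C.

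### 4.3 Other kernels

FlashAttention-2 [6] divides by the normaliser only at the end. We model this *deferred* kernel with all numbers in $\mathbb S_p$ and every operation rounded separately. With $\eta=E([m-m'])$, it replaces (1) by
$$Z'=\big[[\eta Z]+w\big],\qquad O'=\big[[\eta O]+[wv_j]\big], \tag{2}$$
and outputs $[O/Z]$.

**Theorem 4.4.** *With the deferred kernel and polynomial precision $p$, uniform constant-depth Transformers with polynomially many pause tokens recognise exactly $\mathsf P$. Two layers suffice.*

Returning to (1), we find that the accumulator must be both wide and inexact, unless $\mathsf L=\mathsf P$.

**Proposition 4.5.** *A family as in Section 3.4, with polynomially many pause tokens and accumulator width $a(n)$, recognises a language in $\mathsf{DSPACE}(a(n)+\log n)$. If the rounding of $O$ in (1) is omitted, the language is in $\mathsf L$.*

Both statements are proved in Appendix D.

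## 5 Discussion

**The role of pause tokens.** In [15], pause tokens hold the gates and wires of a shallow circuit. Here they hold the instructions of a sequential program. Polynomially many CoT steps would add nothing to $\mathsf{OTF}[L,L,P]$, because each forward pass runs in polynomial time. Any argument that pause tokens are weaker than CoT must therefore use some property of the arithmetic.

**Chain-of-thought faithfulness.** In our construction, every key and value depends on at most one input bit. If the second head were evaluated exactly, its output would not depend on the input at all, since each input-dependent term cancels against its mirror image. The gate values are thus absent from both the tokens and the key–value cache.

**Quantisation.** We work in the regime $p\ll a\ll 2^p$: the accumulator is wider than a stored significand, but narrower than the stored exponent range. The same ordering holds for bfloat16 storage with single-precision accumulation, where the three quantities are $8$, $24$ and about $250$.

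## 6 Future directions and limitations

**Accumulator width.** The results are asymptotic and need the accumulator to grow. They do not say that a 24-bit register performs long serial computations.

**Other arithmetic.** Theorem 4.3 settles the separation question for the arithmetic of Definition 3.1. We do not settle it for the fixed-point arithmetic of [15]. We also do not know whether the deferred kernel reaches $\mathsf P$ when its rescaling factors have only $O(\log n)$ bits.

**Expressivity vs. learnability.** The construction uses deliberate, severe cancellation, and we make no claim that training finds it. Bounds on the dynamic range of the values may be a practical way to exclude it.

## Appendix A: From circuits to rounding programs

Fix a circuit $C$ with vertices $0,\dots,s$ in topological order. Vertex $0$ is the constant $1$, vertices $1,\dots,n$ are inputs, and the rest are NAND gates. The output is gate $s>n$. Let $y_i$ be the value of vertex $i$.

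### A.1 Doubling programs

A *doubling program* acts on an integer $X$, initially $0$. It has two kinds of instruction:
$$\mathrm{Load}(\delta,i):\ X\leftarrow2X+\delta y_i\qquad(\delta\in\{0,1\},\ 0\le i\le n),$$
$$\mathrm{Test}(\delta,\ell):\ X\leftarrow2X+\delta\,\mathbb I[\ell\nmid X]\qquad(\delta\in\{-1,0,1\},\ \ell\text{ an odd prime}).$$

**Lemma A.1.** *Let $h$ be odd with $0<h<2^{H-2}$, and let $\ell$ be an odd prime. There is a sequence of $H$ instructions that maps every multiple $X$ of $3$ to $2^HX+3h\,\mathbb I[\ell\nmid X]$.*

*Proof.* Write $h$ in binary as $d_1\cdots d_{H-1}$, so that $d_1=0$ and $d_{H-1}=1$. Let $h^{(t)}$ be the number with digits $d_1\cdots d_t$, and let $h^{(0)}=0$. Use the instructions

- $\mathrm{Test}(1,\ell)$;
- $\mathrm{Test}(d_t+d_{t+1}-1,\,3)$ for $t=1,\dots,H-2$;
- $\mathrm{Test}(-1,3)$.

Put $y=\mathbb I[\ell\nmid X]$. We claim that after $t$ instructions, for $1\le t\le H-1$, the register holds $2^tX+yu_t$, where
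$$u_t=3h^{(t-1)}+1+d_t.$$
This holds for $t=1$, since $u_1=1$. Suppose it holds for $t$. As $3\mid X$ and $3\nmid u_t$, the indicator in the next test equals $y$. For $t\le H-2$ the claim then follows from
$$2u_t+d_t+d_{t+1}-1=3(2h^{(t-1)}+d_t)+1+d_{t+1}=u_{t+1}.$$
After the last instruction, the coefficient of $y$ is $2u_{H-1}-1=6h^{(H-2)}+3=3h$. ∎

Assign to the gates $k=n+1,\dots,s$ consecutive primes $\ell_k$, starting from $5$. By Chebyshev's bound, $\ell_s=O(s\log s)$.

**Lemma A.2.** *From $C$ one can compute in logarithmic space a doubling program of length $T=O(s^2\log s)$, using primes at most $\ell_s$, whose final value satisfies $\mathbb I[\ell_s\nmid X]=y_s$.*

*Proof.* For a gate $k$ with predecessors $i_1,i_2$, let $c_{ik}$ be the coefficient of $y_i$ in the linear form $y_{i_1}+y_{i_2}-2y_0$. The form takes values in $\{-2,-1,0\}$. It is non-zero modulo $\ell_k$ exactly when $y_k=1$.

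Let $\Pi=\prod_k\ell_k$ and $H=2+\lceil\log(s+1)\rceil+s\lceil\log\ell_s\rceil$. For each vertex $i$, form the integer
$$\sum_{k=n+1}^{s}\big(c_{ik}2^{Hi}\bmod\ell_k\big)\,\frac{\Pi}{\ell_k},$$
and add the odd number $\Pi$ if this integer is even. Call the result $h_i$. Then $h_i$ is odd, $0<h_i<(s+1)\Pi\le2^{H-2}$, and
$$h_i\equiv c_{ik}\,2^{Hi}\,\Pi/\ell_k\pmod{\ell_k}\quad\text{for every gate }k.$$

The program has stages $0,\dots,s-1$, each of $H$ instructions. For $i\le n$, stage $i$ consists of $\mathrm{Load}(\delta,i)$, with $\delta$ running through the $H$ binary digits of $3h_i$ from the most significant. For a gate $k$, stage $k$ is the sequence of Lemma A.1 with $h=h_k$ and $\ell=\ell_k$.

We show by induction that stage $i$ maps $X$ to $2^HX+3h_iy_i$. This is immediate for $i\le n$. If it holds for all stages before gate $k$, then at that point
$$X=3\sum_{i<k}2^{H(k-1-i)}h_iy_i\equiv 3\cdot2^{H(k-1)}\,\frac{\Pi}{\ell_k}\sum_{i<k}c_{ik}y_i\pmod{\ell_k}.$$
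The factor in front of the last sum is invertible modulo $\ell_k$. Hence $\mathbb I[\ell_k\nmid X]=y_k$. Since $3\mid X$, Lemma A.1 completes the step. The same congruence for $k=s$ gives the conclusion, with $T=sH$.

The primes have $O(\log s)$ bits, and the digits of each $h_i$ are computable in logarithmic space by Fact 2. ∎

### A.2 Rounding programs

A *rounding program* acts on an integer $S$, initially $0$. Its instructions are
$$\mathrm{Add}(c,i):\ S\leftarrow S+cy_i\quad(0\le i\le n),\qquad\quad \mathrm{Floor}(g):\ S\leftarrow g\lfloor S/g\rfloor.$$
The constants $c\neq0$ and $g>0$ are integers, each written as an odd part times a power of two. We abbreviate the sequence $\mathrm{Add}(g,0),\mathrm{Add}(-1,0),\mathrm{Floor}(g)$ by $\mathrm{Ceil}(g)$. It maps $S$ to $g\lceil S/g\rceil$.

Let $K=2^\lambda$ be the least power of two exceeding both $4\ell_s$ and $n$.

**Lemma A.3.** *From $C$ one can compute in logarithmic space a rounding program of length $R=O(T)$ whose final value is positive exactly when $y_s=1$. All odd parts have absolute value at most $\ell_s$. All constants and register values have absolute value at most $M=RK2^T$.*

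*Proof.* **Simulation.** Put $g_t=K2^{T-t}$. We simulate the program of Lemma A.2 so that $S=g_tX$ after $t$ of its instructions. Just before instruction $t$, we therefore have $S=2g_tX$. An instruction with $\delta=0$ needs no action. The others are translated as follows.

| Instruction $t$ | Translation |
|---|---|
| $\mathrm{Load}(1,i)$ | $\mathrm{Add}(g_t,i)$ |
| $\mathrm{Test}(-1,\ell)$ | $\mathrm{Floor}(\ell),\ \mathrm{Floor}(g_t)$ |
| $\mathrm{Test}(1,\ell)$ | $\mathrm{Ceil}(\ell),\ \mathrm{Ceil}(g_t)$ |

To check the tests, note that $\ell\mid S$ exactly when $\ell\mid X$. In that case neither rounding changes $S$. Otherwise the first rounding moves $S$ by an amount strictly between $0$ and $\ell$, and $\ell<g_t$. The second then extends this to a move of exactly $g_t$.

Fix the input. Let $f_1,\dots,f_q:\mathbb Z\to\mathbb Z$ be the Add and Floor instructions produced so far, and let $F=f_q\circ\dots\circ f_1$. Then $F(0)=KX$, where $X$ is the final value in Lemma A.2. Append $\mathrm{Ceil}(\ell_s)$, and call the resulting register value $S^*$. We have $S^*>F(0)$ if $y_s=1$, and $S^*=F(0)$ otherwise.

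**Mirroring.** Define $\mathrm{Add}(c,i)^*=\mathrm{Add}(-c,i)$ and $\mathrm{Floor}(g)^*=\mathrm{Ceil}(g)$. For each instruction $f$ and all integers $u,\theta$,
$$f^*(u)\le\theta\iff u\le f(\theta).$$
For Add this is clear. For Floor, both sides say that some multiple of $g$ is at least $u$ and at most $\theta$.

Append $f_q^*,\dots,f_1^*$, in that order. Applying the equivalence $q$ times gives
$$(f_1^*\circ\dots\circ f_q^*)(S^*)\le0\iff S^*\le F(0)\iff y_s=0.$$

Every constant has absolute value at most $K2^T$, and no instruction changes $S$ by more than this. The bound $M$ follows. ∎

## Appendix B: Transformer-circuit equivalence

### B.1 One head executes a rounding program

Take the program of Lemma A.3, and set $N=1+(R+2)(K-1)$. Choose the least $a$, and then the least $p$, such that
$$2^a\ge12MN,\qquad 2^p>2N^2+2a.$$
Then $N=O(s^3\log^2s)$, $a=O(s^2\log s)$ and $p=O(\log s)$.

Position $1$ has score $0$ and value $0$. The remaining positions form blocks $t=0,\dots,R+1$. Each block has $K-1$ *slots*, labelled $r=2,\dots,K$, and all of them have score $\lambda t$. A slot of block $t$ *carries* $c$ if its value is $c/K^t$. Slots carry $0$ except in these cases:

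- If instruction $t$ is $\mathrm{Add}(c,i)$, then slot $2$ of block $t$ carries $cy_i$.
- If instruction $t$ is $\mathrm{Floor}(g)$, let $\ell$ be the odd part of $g$ and put $B=3\cdot2^{a-2}g$. Slots $2$, $3$, $4\ell$ and $4\ell+1$ of block $t$ carry $-g/2$, $1/2$, $B$ and $-B$ respectively. We call slot $4\ell$ *coarse*.
- Slot $2$ of block $R+1$ carries $-1/2$.

These slots exist because $K>4\ell_s$. The first $K>n$ positions have value $0$. All scores are integers in $[0,N]$. Every non-zero value has odd part below $K$ in absolute value, and exponent in $[-N,2a]$. Hence all scores and values lie in $\mathbb S_p$.

**Lemma B.1.** *On these scores and values, online attention returns a positive number exactly when $y_s=1$.*

*Proof.* **The recurrence.** At slot $r$ of any block, the kernel computes $z=r-1$, $w=1$ and $Z'=r$, all exactly. Indeed, the maximum is constant within a block. On entering a block $t\ge1$ it rises by $\lambda$, which rescales $Z=K$ to $z=1$.

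After slot $r$ of block $t$, define $Y=K^trO$. Just before that slot, $Y=K^t(r-1)O$, including when $r=2$. Rounding to $\mathbb F_a$ commutes with multiplication by powers of two. So by (1), a slot $r$ that carries $c$ performs
$$Y\leftarrow r\,\Big\langle\frac{Y+c}{r}\Big\rangle. \tag{3}$$

**The ideal run.** Let $Y^*$ start at $0$ and add each carried number exactly, except at coarse slots. At a coarse slot, set $Y^*=B+g\lfloor S/g\rfloor$, where $S$ is the value of $Y^*$ at the start of the block. At the end of block $t\le R$, $Y^*$ equals the program's register after $t$ instructions. After any slot that is not coarse, $|Y^*|\le2M$.

We prove by induction that $|Y-Y^*|\le j/(4N)$ after position $j$.

At a slot that is not coarse, $Y+c$ is within $1/4$ of the new value of $Y^*$. Hence $|Y+c|\le3M$, and (3) adds an error of at most $3M2^{-a}\le1/(4N)$.

At a coarse slot, $r/g$ is a power of two, so (3) returns $g\langle(Y+B)/g\rangle$. Write $S=qg+\rho$ with $0\le\rho\le g-1$. The incoming value is $Y=S-(g-1)/2+\varepsilon$ with $|\varepsilon|\le1/4$. Therefore
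$$\frac{Y+B}{g}=3\cdot2^{a-2}+q+\frac{\rho-(g-1)/2+\varepsilon}{g}.$$
The last term has absolute value less than $1/2$, and $|q|+1\le M+1\le2^{a-2}$. The whole expression thus lies in $[2^{a-1},2^a]$, and rounds to the integer $3\cdot2^{a-2}+q$. So $Y=Y^*$ after this slot, which completes the induction.

**The output.** At the end, $Y$ is within $1/4$ of $S-1/2$, where $S$ is the program's final integer. Hence $|Y|\ge1/4$, and $Y>0$ exactly when $S>0$. Finally, $O=Y/K^{R+2}$ and $K^{-R-2}/4\in\mathbb S_p$, so $[O]$ is non-zero and has the sign of $Y$. ∎

### B.2 Simulating circuits with Transformers

**Lemma B.2.** *Every circuit is simulated by a Transformer with the resources stated in Theorem 4.1. The Transformer is computable from the circuit in logarithmic space.*

*Proof.* By adding $n$ negations, we may assume that the circuit takes the inputs $y_i=1-x_i$. Use the $N$ positions of Section B.1, of which the last $N-n$ are pause tokens.

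The value required at position $j$ has the form $\gamma_j(1-x_{\iota_j})$, where $\gamma_j$ and $\iota_j\le j$ do not depend on the input. If the slot carries $cy_i$ with $i\ge1$, take $\iota_j=i$. Otherwise take $\iota_j=j$. This is correct because $x_j=0$ at pause positions and $\gamma_j=0$ at input positions.

**Positional encodings.** Let $\sigma_j$ be the score from Section B.1, and let $\gamma_j^\pm=\max(\pm\gamma_j,0)$. Position $j$ starts with
$$(x_j,\ 1,\ j,\ j^2,\ \iota_j,\ \iota_j^2,\ \gamma_j^+,\ \gamma_j^-,\ \sigma_j,\ 0,\ 0,\ 0).$$

**First layer.** Put $\Lambda=2^{p+1}$. Position $j$ has query $\Lambda(-\iota_j^2,2\iota_j,-1)$. Position $k$ has key $(1,k,k^2)$ and value $x_k$. The score is $-\Lambda(k-\iota_j)^2$. All products, partial sums and score differences are $\Lambda$ times an integer of absolute value at most $2N^2$, so they are exact.

The routine $E$ returns $0$ on stored integers that are at most $-\Lambda$. Hence $(z,w)=(0,1)$ for $2\le k\le\iota_j$, and $(z,w)=(1,0)$ for $k>\iota_j$. With or without masking, the head returns exactly $x_{\iota_j}$. We write this to coordinate $10$.

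With $\Gamma=2^{2a}\ge|\gamma_j|$, the feedforward network writes
$$\mathrm{ReLU}(\gamma_j^+-\Gamma x_{\iota_j})-\mathrm{ReLU}(\gamma_j^--\Gamma x_{\iota_j})$$
to coordinate $11$. If $x_{\iota_j}=0$, this is exactly $\gamma_j$. Otherwise both arguments round to non-positive numbers, and it is $0$.

**Second layer.** Use query $1$, key $\sigma_j$, and coordinate $11$ as the value. Write the output to coordinate $12$, and let the feedforward network be zero. By Lemma B.1, coordinate $12$ at position $N$ is positive exactly when the circuit accepts.

All parameters can be read off the rounding program in logarithmic space. ∎

### B.3 Simulating Transformers with circuits

**Lemma B.3.** *Online attention over $N$ keys can be evaluated exactly in time $(N+p+\log a)^{O(1)}$, with an absolute constant in the exponent.*

*Proof.* A *sparse number* is a list $U=\sum_ic_i2^{e_i}$, with the integers $c_i,e_i$ written in binary. Put $\|U\|=\sum_i|c_i|$.

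**Signs.** The sign of a sparse number can be found in polynomial time. Let $D=\|U\|$ for the original list, and sort the terms by decreasing exponent. While at least two terms remain, consider the first two:

- If $c_1=0$, discard the first.
- Otherwise, if $2^{e_1-e_2}>D$, return the sign of $c_1$.
- Otherwise, merge them into $(c_12^{e_1-e_2}+c_2)2^{e_2}$.

Each merge lengthens the leading coefficient by $O(1+\log D)$ bits, so the procedure takes polynomial time.

**Invariant.** After $j$ keys we maintain $O=U/Q$, where $Q$ is a positive integer, $U$ has at most $2j$ terms, and both $Q$ and $\|U\|$ have $O(jp)$ bits.

At each key, first compute $z$, $w$ and $Z'$ in time $\mathrm{poly}(p)$. Either $w=1$ or $z=Z$, so $Z'\ge1$ throughout. Write $Z'=u2^e$ with $0<u<2^p$. The number to be rounded in (1) is $\xi=U'/Q'$, where
$$Q'=Qu,\qquad U'=2^{-e}(zU+Qwv_j).$$
The list $U'$ has one more term than $U$, and $\|U'\|\le2^p\|U\|+2^{2p}Q$. At the first key, take $U'=v_1$ and $Q'=1$.

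**Rounding.** If $U'=0$ there is nothing to do. Otherwise, in terms of the exponents of $U'$,
$$2^{\min e_i}/Q'\le|\xi|\le\|U'\|\,2^{\max e_i}.$$
Binary search on the exponent, using sign tests, finds $g=2^{\lfloor\log|\xi|\rfloor-a+1}$. The number $Q'\langle\xi\rangle$ is the multiple of $Q'g$ nearest to $U'$.

Split $U'=U_{\rm hi}+U_{\rm lo}$, where $U_{\rm hi}$ contains the terms with $2^{e_i}\ge g$. Compute $\rho=(U_{\rm hi}/g)\bmod Q'$ by modular exponentiation. Then
$$Q'\langle\xi\rangle=U_{\rm hi}+\kappa g,$$
where $\kappa$ is the integer congruent to $-\rho$ modulo $Q'$ that is nearest to $U_{\rm lo}/g$. A tie is resolved using the sign of $\xi$. Since $|\kappa|\le\|U_{\rm lo}\|+Q'$, binary search with sign tests finds $\kappa$.

Take $U_{\rm hi}+\kappa g$ as the new numerator. It has at most one more term than $U'$, and its norm is at most $\|U'\|+Q'$. The invariant is preserved.

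Each key raises the bound on the absolute values of the exponents by $O(2^p+a+Np)$. All exponents therefore have $O(p+\log a+\log N)$ bits. A last binary search over $\mathbb S_p$ computes $[O]$. ∎

**Lemma B.4.** *There is an absolute constant $k$ such that, for every rational $\alpha\ge1$,*
$$\mathsf{OTF}[L,L,n^\alpha]\subseteq\mathsf P\text{-uniform }\mathsf{SIZE}(n^{k\alpha}).$$
*The same holds with uniformity removed from both sides.*

*Proof.* Every operation outside attention takes time $\mathrm{poly}(p)$. By Lemma B.3, a single algorithm, given the parameters and the input, evaluates any of our Transformers on $N$ tokens in time $N^{k_0}\,\mathrm{polylog}(n)$, with $k_0$ absolute. Convert it to a circuit by Fact 1 and hardwire the parameters. For a uniform family, the parameters can be printed in polynomial time. ∎

**Proof of Theorem 4.1 and Corollary 4.2.** Fact 1 and Lemma B.2 give $\mathsf P\subseteq\mathsf{OTF}[L,L,P]$, and Lemma B.4 gives the converse. The same two lemmas give the non-uniform equality. For the corollary, Lemma B.3 shows membership in $\mathsf P$. Substituting a given input into the values of Section B.1 reduces circuit evaluation to the problem. ∎

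## Appendix C: Separations in expressivity

**Proof of Theorem 4.3.** Write $\mathcal C_\alpha=\mathsf{OTF}[L,L,n^\alpha]$. By Theorem 4.1, Lemma B.4 and Fact 3,
$$\mathcal C_\alpha\subsetneq\mathsf{OTF}[L,L,P]\quad\text{for every rational }\alpha\ge1. \tag{4}$$
In the non-uniform case, replace Fact 3 by the circuit size hierarchy, which gives $\mathsf{P/poly}\not\subseteq\mathsf{SIZE}(n^k)$ for every $k$ [1, Chapter 6]. The first claim follows because $\mathsf{OTF}[L,L,0]\subseteq\mathcal C_1$.

For the hierarchy it suffices to treat rational $1\le\alpha<\beta$. Suppose that $\mathcal C_\alpha=\mathcal C_\beta$. We show that $\mathcal C_{\beta t}\subseteq\mathcal C_{\alpha t}$ for every rational $t\ge1$.

Let $\{T_n\}$ use $b(n)=O(n^{\beta t})$ pause tokens. Put $\nu(n)=\lceil n^t\rceil$, which is strictly increasing and logspace computable. If $n+b(n)<\nu(n)$, then $T_n$ already uses $O(n^{\alpha t})$ pause tokens, and we keep it.

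For every other $n$, let $T'_{\nu(n)}$ be the model $T_n$ with its first $\nu(n)$ positions regarded as inputs. Pause tokens are zeros, so
$$T'_{\nu(n)}(x0^{\nu(n)-n})=T_n(x).$$
At all remaining lengths, let $T'$ reject. The language of $T'$ lies in $\mathcal C_\beta$. By assumption, it is also recognised by a family $T''$ with $O(\nu^\alpha)$ pause tokens at length $\nu$.

Now regard positions $n+1,\dots,\nu(n)$ of $T''_{\nu(n)}$ as pause tokens. The resulting model agrees with $T_n$ and has $O(n^{\alpha t})$ pause tokens. Both conversions preserve uniformity and masking. They also preserve the bounds on width, $p$ and $a$, since $n$ and $\nu(n)$ are polynomially related.

Taking $t=(\beta/\alpha)^i$ for $i=0,1,2,\dots$ and chaining the inclusions gives $\mathsf{OTF}[L,L,P]\subseteq\mathcal C_\alpha$. This contradicts (4). ∎

## Appendix D: Other kernels

**Proof of Theorem 4.4.** Every operation takes time $\mathrm{poly}(p)$, so the class is contained in $\mathsf P$.

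For the converse, take the program of Lemma A.3. Put $N=n+4(R+1)$ and $a=p=2\lceil\log(MN)\rceil+c_0$, where $c_0$ is a sufficiently large constant. Use the Transformer of Lemma B.2 with the following scores and values in its second layer. The first layer works as before, because its factors $\eta$ and $w$ are all $0$ or $1$.

The first $n$ positions have score $0$, value $0$ and *scale* $W=1$. Each $t=1,\dots,R+1$ then receives four positions. Let $\ell$ be the odd part of $g$ if instruction $t$ is $\mathrm{Floor}(g)$, and let $\ell=1$ otherwise.

- The first two positions have scale $W=K^t$ and score $\lambda t$.
- The last two have scale $W=\ell K^t$. They share one score, which is within $2^{-p/2}$ of $\log W$ and is exact if $\ell=1$.

These scores are non-decreasing. They are computable in logarithmic space from the series for the logarithm and Fact 2.

A position carrying $c$ has value $c/W$. The four positions carry $(cy_i,0,0,0)$ for $\mathrm{Add}(c,i)$, and $(-g/2,\,1/2,\,B,\,-B)$ for $\mathrm{Floor}(g)$, with $B$ as before. For $t=R+1$ they carry $(-1/2,0,0,0)$. All the values lie in $\mathbb S_p$, since $\ell\mid B$. Every exponent arising in this head is $O(Np)$ in absolute value, which is below $2^p$, so rounding to $\mathbb S_p$ agrees with rounding to $\mathbb F_p$.

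Put $Y=WO$, using the scale of the current position. At every step $w=1$ and
$$\eta=\frac{W_{\rm old}}{W}\big(1+O(2^{-p/2})\big).$$
At the fourth position of each group, $\eta=1$ exactly.

Define $Y^*$ as in Lemma B.1, with the third position of each Floor as the coarse slot, and repeat the induction given there. The only step whose incoming $Y$ can exceed $3M$ in absolute value is the one after a coarse slot, and there the rescaling is exact. At all other steps, forming $[\eta O]$ contributes an error of $O(M2^{-p/2})$ to $Y$.

At a slot that is not coarse, the addition contributes a further error of $O(M2^{-p})$. For large $c_0$, the total is at most $1/(4N)$ per step. At a coarse slot, $W/g$ is a power of two, so the calculation in Lemma B.1 gives $Y=Y^*$ exactly.

The final $O$ therefore has the correct sign, and $|O|\ge K^{-R-1}/4$. Since $1\le Z\le N$, the output $[O/Z]$ has the same sign. ∎

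**Proof of Proposition 4.5.** A forward pass is a composition of constantly many maps between tables of polynomial size, so it suffices to bound the space for each map. Stored numbers have exponents of polynomial magnitude. By Fact 2, each scalar operation takes space $O(\log n)$. So does each linear map, and so does the recurrence for $m$, $z$, $w$ and $Z$.

The accumulator occupies $a+O(\log n)$ bits, by the exponent bound in Lemma B.3. Updating it is arithmetic on integers of polynomial length, which needs $O(\log n)$ further space. This proves the first claim.

If $O$ is not rounded, index the scalars by key and put $w_1=Z_1=1$. Then
$$O=\sum_{j=1}^N\frac{w_jv_j}{Z_j}\prod_{i>j}\frac{z_i}{Z_i}.$$
By Fact 2, this rational number can be computed and rounded to $\mathbb S_p$ in logarithmic space. ∎
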